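\documentclass{amsart}

\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Local extrema and elementary symmetric functions]
{A Short Proof of the Theorem on Extrema of Linear Combinations of
Elementary Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kova\v{c}ec, Kuhlmann and Riener \cite{kkr} proved that a linear
combination of elementary symmetric polynomials of degree at least two,
restricted to a hyperplane of constant coordinate sum, has no local
extremum away from the symmetric point. We derive this in a few lines
from one identity in two variables. The argument also yields their
results for several constraints and for boxes.
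\end{abstract}
\maketitle

\noindent Let $E_0,\ldots,E_n$ be the elementary symmetric polynomials in
$x=(x_1,\ldots,x_n)$, and let $\phi=c_0E_0+\cdots+c_dE_d$ with real
coefficients, $d\leq n$ and $c_d\neq0$. Fix $\gamma\in\R$ and put
$H=\{x\in\R^n:E_1(x)=\gamma\}$. The extreme values of $\phi$ on
$D=H\cap[0,1]^n$ were studied by Chebyshev, Hoeffding \cite{hoef} and
Keilson \cite{keil}, and Eberlein \cite{eberl} replaced the cube by other
boxes. Foregger \cite[Theorem 2]{for} stated that a nonconstant $\phi$ can
attain an extreme value in the interior of $D$ only at the symmetric point
$\frac{\gamma}{n}1_n$, where $1_n=(1,\ldots,1)$. Kova\v{c}ec, Kuhlmann and
Riener \cite{kkr} found a gap in his proof. They established the stronger
Theorem \ref{main} below by perturbing real-rooted polynomials, a method
that comes from \cite{rien} and is developed further in \cite{rs}.

Our proof starts from the classical device of moving two coordinates while
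keeping their sum fixed. The simplification is to follow a single mixed
derivative of $\phi$ over the set of all local extrema with $x_1\neq x_2$.
The closest earlier argument known to us is Hoeffding's, with which ours is
compared in Remark \ref{rem}a. We write $e_i$ for the $i$-th standard vector
and $\partial_i$ for $\partial/\partial x_i$. A point $x$ of a set $S$ is a
\emph{local extremum} of $\phi$ on $S$ if $\phi(x)$ is the least or the
greatest value of $\phi$ on some relatively open set $N\subseteq S$
containing $x$. Strictness is not required.

\begin{theorem}[{\cite[Theorem 1]{kkr}}]\label{main}
If $d\geq2$, then no point other than $\frac{\gamma}{n}1_n$ is a local
extremum of $\phi$ on $H$.
\end{theorem}

\noindent The two-variable step is the following.

\begin{lemma}\label{slide}
Let $x$ be a local extremum of $\phi$ on $H$ with $x_i\neq x_j$. Then
$\partial_i\partial_j\phi(x)=0$, and $x+t(e_i-e_j)$ is a local extremum for
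all small $|t|$.
\end{lemma}

\begin{proof}
With the other coordinates fixed, $\phi=A+B(x_i+x_j)+Cx_ix_j$, where
$C=\partial_i\partial_j\phi(x)$. Hence
\[
\phi\bigl(x+t(e_i-e_j)\bigr)-\phi(x)=C\,t\,(x_j-x_i-t).
\]
The right side changes sign at $t=0$ unless $C=0$. So $C=0$ and $\phi$ is
constant on this line. The open set $N$ that serves for $x$ then serves for
every point of the line lying in $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By symmetry it suffices to show that the set $M$ of local extrema with
$x_1\neq x_2$ is empty. We prove by induction that
$\psi_m=\partial_1\partial_2\cdots\partial_m\phi$ vanishes on $M$ for
$2\leq m\leq d$. This is enough, because $\psi_d$ is the nonzero constant
$c_d$.

The lemma gives the case $m=2$. Let $m\geq3$ and $x\in M$. Since
$x_1\neq x_2$, we have $x_m\neq x_j$ for some $j\in\{1,2\}$. By the lemma,
$x+t(e_m-e_j)\in M$ for small $|t|$. The polynomial $\psi_{m-1}$ vanishes on
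$M$, does not involve $x_j$, and is affine in $x_m$. Therefore
\[
0=\psi_{m-1}\bigl(x+t(e_m-e_j)\bigr)=t\,\psi_m(x),
\]
and so $\psi_m(x)=0$.
\end{proof}

Foregger's statement is a special case. Indeed, if $\phi$ is nonconstant on
$D$ then $d\geq2$, and an extremum in the interior of $D$ relative to $H$ is
a local extremum on $H$.

The next result is stated in \cite{kkr} with the proof left to the reader.
The induction above proves it once the line in Lemma \ref{slide} is replaced
by a curve.

\begin{theorem}\label{several}
Let $1\leq k<d$ and
$V=\{x\in\R^n:E_1(x)=\gamma_1,\ldots,E_k(x)=\gamma_k\}$. Then a local
extremum of $\phi$ on $V$ has at most $k$ distinct coordinates.
\end{theorem}

\begin{proof}
Let $x$ be a local extremum, and let $I$ be a set of $k+1$ indices for which
the $x_i$ are distinct. The roots of $q(T)=\prod_{i\in I}(x_i-T)$ are
simple. So for small $|t|$ the equation $q(T)=t$ has smooth solutions
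$x_i(t)$, $i\in I$, with $x_i(0)=x_i$ and $x_i'(0)=1/q'(x_i)\neq0$. Put
$x_l(t)=x_l$ for $l\notin I$. Since $\prod_{i\in I}(x_i(t)-T)=q(T)-t$, the
product of the $k+1$ moving coordinates decreases by $t$, and their other
elementary symmetric functions do not change. Thus, writing
$\partial_I=\prod_{i\in I}\partial_i$, we have
\[
f(x(t))=f(x)-t\,\partial_If(x)
\]
for every linear combination $f$ of the $E_j$. Taking $f=E_1,\ldots,E_k$
shows that $x(t)\in V$. Taking $f=\phi$ shows, as in Lemma \ref{slide}, that
$\partial_I\phi(x)=0$ and that $x(t)$ is a local extremum for small $|t|$.

Let $M$ now be the set of local extrema with $x_1,\ldots,x_{k+1}$ distinct.
We have just seen that $\psi_{k+1}$ vanishes on $M$. Suppose that
$\psi_{m-1}$ vanishes on $M$, where $k+1<m\leq d$, and let $x\in M$. At
least $k$ of $x_1,\ldots,x_{k+1}$ differ from $x_m$. Let $I$ consist of $k$
such indices together with $m$. Then $x(t)\in M$ for small $|t|$, and
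$\psi_{m-1}$ involves no moving coordinate except $x_m$. Hence
$0=\psi_{m-1}(x(t))=(x_m(t)-x_m)\,\psi_m(x)$, which gives $\psi_m(x)=0$. It
follows that $\psi_d=c_d$ vanishes on $M$. So $M$ is empty, and symmetry
completes the proof.
\end{proof}

For completeness we recover the corollary of \cite{kkr} on Eberlein's
domains, by the same reduction as there. Let $a_i<b_i$ be real numbers and
put $D'=H\cap([a_1,b_1]\times\cdots\times[a_n,b_n])$.

\begin{corollary}
Suppose that $\phi$ is constant on no edge of the polytope $D'$. If $p$ is a
local extremum of $\phi$ on $D'$, then all coordinates $p_i$ with
$a_i<p_i<b_i$ are equal.
\end{corollary}

\begin{proof}
Let $K=\{i:a_i<p_i<b_i\}$, and suppose that two of the $p_i$, $i\in K$,
differ. Fix $x_l=p_l$ for $l\notin K$. Then $\phi$ becomes a linear
combination of the elementary symmetric polynomials in the remaining
variables, with a local extremum at $(p_i)_{i\in K}$ on the hyperplane
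$\sum_{i\in K}x_i=\sum_{i\in K}p_i$. By Theorem \ref{main} this combination
has degree at most one. So $\phi$ is constant on the face
$\{x\in D':x_l=p_l\text{ for }l\notin K\}$. This face has dimension
$|K|-1\geq1$ and therefore contains an edge, a contradiction.
\end{proof}

\begin{remark}\label{rem}
a. The proof of Theorem \ref{main} in \cite{kkr} uses a lemma on splitting
multiple roots, a continuous selection of roots, and a local extremum with
the largest number $s$ of distinct coordinates. It then treats the cases
$1<s<n$ and $s=n$ separately. None of these steps is needed here. The proofs
of Lemma \ref{slide} and Theorem \ref{main} extract no roots, and they are
valid word for word over any ordered field.

The identity in Lemma \ref{slide} is classical; see \cite{hoef,keil}. Its
usual short application, as in \cite[Lemma 2.1]{klei}, shows only that
\emph{some} global extremum on $D$ has all its coordinates in $(0,1)$ equal.
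Hoeffding \cite{hoef} also treated arbitrary global extrema on $D$, and the
idea of passing to other extremal points while bringing in one coordinate at
a time should be credited to him. His argument, which we describe from
memory, can be adapted to local extrema. At stage $m$ it carries a system of
$m-1$ equations, which make $\phi$ constant on a whole slice. It chooses an
auxiliary point of that slice in general position, applies the induction
hypothesis to two rearrangements of this point, and solves the resulting
pairs of linear equations. Working on the set $M$ replaces all of this by
the single equation $\psi_m=0$ and one move along a line.

b. At the price of solving a quadratic equation, one can dispense with the
induction and also measure how far a point is from being extremal. Let
$p\in H$ with $p_1\neq p_2$. Fixing $x_l=p_l$ for $l>d$ preserves the
leading coefficient $c_d$, so we may assume $n=d\geq2$. For small $\ve>0$
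and $h=(h_2,\ldots,h_d)\in\{\pm\ve\}^{d-1}$, put $x_m=p_m+h_m$ for
$m\geq3$, and define $x_1,x_2$ by
\[
(T+x_1)(T+x_2)=(T+p_1)(T+p_2)+h_2-\sum_{m\geq3}h_m(T+p_m-h_m).
\]
Because $p_1\neq p_2$, the numbers $x_1,x_2$ are real and can be ordered so
that $x=p+O(\ve)$. The coefficient of $T$ shows that $x\in H$. Multiply both
sides by $\prod_{m\geq3}(T+p_m+h_m)$. The $m$-th summand acquires the factor
$h_m((T+p_m)^2-\ve^2)$ and becomes odd in $h_m$. So the mean of
$\prod_i(T+x_i)$ over all $h$ is $\prod_i(T+p_i)$. If we weight the mean by
$\sigma=h_2\cdots h_d/\ve^{d-1}\in\{\pm1\}$, only the term containing $h_2$
contributes, and the result is $\ve^{d-1}$. Comparing coefficients, we find
that the mean of $\phi(x)$ over those $h$ with $\sigma=\pm1$ equals
\[
\phi(p)\pm c_d\,\ve^{d-1}.
\]
Thus $\phi$ both rises and falls by at least $|c_d|\,\ve^{d-1}$ within
distance $O(\ve)$ of $p$ on $H$, which proves Theorem \ref{main} again. The
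exponent $d-1$ cannot be lowered, as $\phi=E_d$ and $p=e_1$ show.
\end{remark}

\end{document}
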